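# Representational Transfer in Low-Rank MDPs without Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on $K$ source tasks can produce a representation in which a related target task is learned as a linear MDP. For large state spaces, known guarantees require a coverage condition on the sources, typically that every feature direction is reachable in every source. Their cost grows with the inverse reachability, which may be exponential in the horizon or infinite. We remove this condition. Our algorithm uses a maximum likelihood oracle and resets to states it has already observed, and it works under a relatedness condition strictly weaker than the point-wise linear span of Agarwal et al. (2023). Where their theorem applies with reachability $\psi$, we save a factor of at least $A^3d^4H^4\psi^{-2}$ in source samples, up to logarithms. The leading term of the target regret also falls from $\bar\alpha d^{3/2}H^2\sqrt T$ to the minimax rate $d\sqrt{H^3T}$. Lower bounds show that the resets and both parts of the relatedness condition are needed, and that the source budget is nearly optimal in the worst case at constant rank and horizon.

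## 1 Introduction

A simulator is most useful when it prepares an agent for situations that its ordinary runs seldom produce. A target task may combine transitions from different sources, or make routine an event that is rare in all of them. This leads to the question we study:

> *Can a representation be transferred to a target task that goes where no policy in any source task is likely to go?*

In representational transfer, the agent learns features from source tasks, freezes them, and runs a linear RL method in the target. The strongest guarantee we know for nonlinear features and online learning in the target is due to Agarwal, Song, Sun, Wang, Wang and Zhang (2023). They assume that each source has a policy whose feature covariance has smallest eigenvalue at least $\psi>0$. Their algorithm finds exploratory policies and then samples across pairs of sources.

Reachability is known to be unnecessary for exploring a single low-rank MDP (Cheng et al., 2023; Mhammedi et al., 2023), because rarely reachable states can be ignored. That argument fails for transfer. A target that doubles one transition probability at every step turns an event of probability $2^{-H}$ into a certain one.

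Our **main contributions** are as follows.

- **No reachability.** We give a pre-training algorithm that needs no coverage condition on the sources, individually or jointly. It only queries states it has already observed (Theorem 1).
- **Weaker relatedness and fewer samples.** We replace the point-wise linear span by a weaker *dominated span* condition. The factor $A^4d^5H^7\psi^{-2}$ in the source budget becomes at most $AdH^3$.
- **Minimax regret.** The leading term of the target regret is $\widetilde O(d\sqrt{H^3T})$. It is optimal even with known features and does not involve the relatedness coefficient $\bar\alpha$.
- **Lower bounds.** Without resets, $2^{\Omega(H)}$ source episodes can be necessary, so no sharper analysis of the earlier algorithm could give our result (Theorem 3). At constant rank and horizon, our source budget cannot be improved in general beyond logarithms (Theorem 4).

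The main new tool is a way to build a core set for *unknown* features from likelihood ratios alone (Lemma 1).

### 1.1 Related Work

| | Coverage | Total source samples | Target regret |
|---|---|---|---|
| Agarwal et al. (2023) | reachability $\psi$ in each source | $A^4d^5H^7K^3\alpha_{\max}^3TL/\psi^{2}$ | $\bar\alpha d^{3/2}H^2\sqrt T$ |
| Sam et al. (2024) | generative access, finite state space | $\lvert\mathcal S\rvert AdK^2\alpha^2T$ | $\sqrt{(dKH)^3T}$ |
| Theorem 1 | none | $AdH^2K^2\alpha_{\max}^2(\bar\alpha+H)TL$ | $d\sqrt{H^3T}$ |

*Table 1. Leading terms in $T$, without logarithms. Here $L\approx\log|\Phi|+K\log|\Upsilon|$. The second row is as reported by its authors, who use their own coefficient $\alpha$.*

**Transfer in low-rank MDPs.** Lu et al. (2021) are given a covering distribution, and Cheng et al. (2022) assume reachability of raw observations. Wagenmaker et al. (2024) transfer exploration from a reachable simulator. The offline bounds of Bose et al. (2024) depend on the coverage of the data. Sam et al. (2024) obtain a quadratic dependence on their coefficient while paying for the number of states. Theorem 4 shows that a cubic dependence is unavoidable when one pays for $\log|\Phi|$ instead.

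From Agarwal et al. (2023) we take the problem and three ideas: querying one source at states produced by another, joint maximum likelihood, and reducing to a linear MDP that is misspecified on average.

**Local access.** Core sets grown through resets are standard when the features are known (Yin et al., 2022). Mhammedi et al. (2024) use resets with general function approximation. Both works solve the MDP being simulated, whereas we must cover all admissible targets without seeing any. Amplifying a rare event by restarting from it goes back to splitting methods (Kahn and Harris, 1951). The truncated occupancies in Lemma 2 resemble those of Huang et al. (2023).

**Linear MDPs.** He et al. (2023) attain regret $\widetilde O(d\sqrt{H^3T}+d^7H^8)$ in exactly linear MDPs, matching the lower bound of Zhou et al. (2021) for large $T$. Under average-case misspecification, Agarwal et al. (2023) and Li and Yang (2024) obtain the larger rate of Jin et al. (2020).

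Our deployment algorithm adapts that of He et al. (2023). It keeps their variance weights, rare updates and monotone upper and lower estimates, and uses the uncertainty weights of He et al. (2022) and Zhou and Gu (2022). Pointwise optimism can fail in our setting, so we force the estimates to be nested and use the nesting in its place.

## 2 Preliminaries

All tasks share a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A$, steps $h=0,\dots,H-1$ and an initial distribution $d_0$. No bound depends on $|\mathcal S|$. We write $x=(s,a)$ and $Pf(x)=\sum_{s'}P(s'|x)f(s')$.

Source $k\in[K]$ has kernels $P_{k;h}$. The target has kernels $P_{\mathrm{targ};h}$ and known rewards $r_h(x)\in[0,1]$. Policies are Markov. The expectation $\mathbb E_\pi$, the occupancy $d^\pi_h$ and the value $V^\pi$ refer to the target.

The agent first queries the sources. It then loses access to them and plays policies $\pi_1,\dots,\pi_T$ in the target, incurring $\mathrm{Regret}(T)=\sum_t(V^\star-V^{\pi_t})$.

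**Assumption 1 (Shared, realizable representation).** For each $h$ we have $P_{k;h}(s'|x)=\phi^\star_h(x)^\top\mu^\star_{k;h}(s')$, where $\phi_h^\star\in\Phi$ and $\mu^\star_{k;h}\in\Upsilon_k$ take values in $\mathbb R^d$. The classes are known and finite, and may depend on $h$. Their members satisfy $\|\phi(x)\|_2\le1$ and $\|\sum_s g(s)\mu(s)\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

Let $|\Phi|$ and $|\Upsilon|$ be the largest class sizes. Let $\mathcal M$ be the set of tuples $(\phi,\mu_{1:K})$ from these classes for which every $\phi^\top\mu_k$ is a transition kernel. For a failure probability $\delta$, put
$$L=\log(8H/\delta)+\log|\Phi|+K\log|\Upsilon| .$$
The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde O$ hides polylogarithmic factors in $A,d,H,K,T,\bar\alpha,1/\delta$ and, for sample counts, in $L$.

**Assumption 2 (Dominated span).** For each $h$ there are unknown weights $c_{k}\in[0,\alpha_{\max}]$ with $\sum_kc_{k}\le\bar\alpha$ such that:

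1. *(Domination)* $P_{\mathrm{targ};h}(s'|x)\le\sum_kc_{k}P_{k;h}(s'|x)$ for all $x,s'$.
2. *(Span)* For every $f:\mathcal S\to[-1,1]$ there are $g_k:\mathcal S\to[-c_{k},c_{k}]$ with $P_{\mathrm{targ};h}f=\sum_kP_{k;h}g_k$.

The bounds $\alpha_{\max}$ and $\bar\alpha$ are known. Summing the domination inequality over $s'$ gives $\sum_kc_k\ge1$, so we may assume $1\le\bar\alpha\le\kappa:=K\alpha_{\max}$ and $\alpha_{\max}\le\bar\alpha$.

The *point-wise linear span* of Agarwal et al. (2023) requires $P_{\mathrm{targ};h}(s'|x)=\sum_k\alpha_{k;h}(s')P_{k;h}(s'|x)$. It implies Assumption 2 with their values of $\alpha_{\max}$ and $\bar\alpha$: take $c_k=\sup_{s'}|\alpha_{k;h}(s')|$ and $g_k=\alpha_{k;h}f$.

**Example 1 (Swapped outcomes).** A single source moves to state $1$ with a non-constant probability $p(x)\in[1/3,2/3]$, and to state $0$ otherwise. The target swaps the two outcomes. Assumption 2 holds with $c_1=2$ and $g_1(s')=f(1-s')$. The point-wise span fails, because $(1-p(x))/p(x)$ depends on $x$.

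**Example 2 (Two doors).** A room lies behind two consecutive doors. Only the first opens in source 1, and only the second opens in source 2. A target that follows source 1 at the first step and source 2 afterwards has $\bar\alpha=1$. It can enter the room, although no policy in either source can.

## 3 Representational Transfer with Local Access to Source Tasks

We use a restricted form of generative access.

**Assumption 3 (Local access).** The agent can sample from $d_0$. For any $k$ and $a$, it can draw an independent sample from $P_{k;h}(\cdot|s,a)$ provided $s$ has already been observed at step $h$ in some source.

### 3.1 The Algorithm

We pool the sources into one kernel with outcomes $y=(k,s')$:
$$R_h(y|x)=P_{k;h}(s'|x)/K .$$
A draw from $R_h$ is one query to a uniformly random source. Each model in $\mathcal M$ defines a pooled kernel in the same way.

Pre-training learns no policies. At each step it builds a short list $Z$ of state-action pairs, the *core set*. A pair joins $Z$ when it produces an outcome that the current list seems unlikely to produce. The next step restarts from $Z$, so a pair that was rare when found now has weight $1/|Z|$.

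**Algorithm 1 (Core-set pre-training).** The inputs are integers $n,m$. Set $\nu_0=d_0\times\mathrm{Unif}(\mathcal A)$. For $h=0,\dots,H-1$:

1. Let $Z$ be empty. Let $\mathcal D$ consist of $n$ independent pairs $(x,y)$ with $x\sim\nu_h$ and $y\sim R_h(\cdot|x)$.
2. Repeat for $m$ rounds:
   - **Fit.** Maximize $\sum_{(x,(k,s'))\in\mathcal D}\log\phi(x)^\top\mu_k(s')$ over $\mathcal M$. Let $\widehat R$ be the pooled kernel of the maximizer.
   - **Test.** Draw $n$ fresh pairs as in step 1. Flag $(x,y)$ if $\widehat R(y|x)>32\sum_{z\in Z}\widehat R(y|z)$.
   - **Grow.** Let $z$ be the $x$ of the first flagged pair, or of the last pair if none is flagged. Append $z$ to $Z$. Add $n$ pairs $(z,y)$ with fresh $y\sim R_h(\cdot|z)$ to $\mathcal D$.
3. Output the last fit $(\widehat\phi_h,\widehat\mu_{1:K;h})$, with pooled kernel $\widehat R_h$, and set $Z_h=Z$.
4. Let $\nu_{h+1}$ be the law of $(s,a)$ when $z\sim\mathrm{Unif}(Z_h)$, $(k,s)\sim R_h(\cdot|z)$ and $a\sim\mathrm{Unif}(\mathcal A)$.

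A draw from $\nu_h$ costs at most one local query. The algorithm therefore makes at most $5Hmn$ queries and $Hm$ likelihood maximizations. For an accuracy $\varepsilon$, we take the least integer $m$ for which
$$n=\left\lceil \frac{10^6Am\kappa^2(\bar\alpha+H)L}{\varepsilon^2}\right\rceil,\qquad m\ge8\log\frac{8H}{\delta},\qquad m>4d\log_2(1+4md^3n^2).\tag{1}$$

In deployment we freeze $\widehat\phi$ and run Algorithm 2 (Appendix A), a weighted least-squares value iteration that runs in polynomial time.

### 3.2 Main Result

**Theorem 1 (Transfer without reachability).** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Algorithm 1 with $\varepsilon^2=d/(HT)$ makes*
$$N=\widetilde O\big(AdH^2K^2\alpha_{\max}^2(\bar\alpha+H)\,TL\big)$$
*queries in total, each to a uniformly random source. With probability at least $1-\delta$, Algorithm 2 run on the learned $d$-dimensional features satisfies*
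$$\mathrm{Regret}(T)=\widetilde O\big(d\sqrt{H^3T}+\bar\alpha d^2H^2+d^8H^5\big).$$

Since $\bar\alpha+H\le2HK\alpha_{\max}$, we have $N=\widetilde O(AdH^3K^3\alpha_{\max}^3TL)$. This is smaller than the first row of Table 1 by the factor $A^3d^4H^4\psi^{-2}$.

The first regret term dominates once $T\ge\bar\alpha^2d^2H+d^{14}H^7$, and it cannot be improved. The $\Omega(d\sqrt{H^3T})$ bound of Zhou et al. (2021) uses a finite family of linear MDPs with common features and rewards. Take the whole family as the sources and an unknown member as the target. Then $\bar\alpha=1$, and pre-training reveals nothing about the target.

Nothing is lost for small $T$. Under the point-wise span, running LSVI-UCB on our features recovers the earlier regret bound for every $T$, with our source budget and without reachability (Appendix F).

### 3.3 Proof Sketch

The proof has three parts, carried out in full in Appendices C–E. Write $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ and $\zeta=2L/n$.

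First, a correctly flagged pair certifies that $\phi_h^\star(x)$ lies outside the covariance ellipsoid of the core set. Adding it doubles a determinant that the algorithm never sees, which can happen only $\widetilde O(d)$ times.

**Lemma 1 (Core sets).** *Let Assumptions 1 and 3 hold, and let $m$ satisfy the two inequalities in (1). With probability at least $1-\delta/4$, for all $h$,*
$$\mathbb E_{x\sim\nu_h}\mathrm{Hel}^2\big(R_h(\cdot|x),\widehat R_h(\cdot|x)\big)\le\zeta,\qquad
\Pr_{x\sim\nu_h,\;y\sim R_h(\cdot|x)}\Big[R_h(y|x)>512\sum_{z\in Z_h}R_h(y|z)\Big]\le600\zeta .$$

Second, after discarding a small amount of mass, every target occupancy is at most $512\kappa mA\cdot\nu_h$. This ratio is the same at every step, and the discarded mass accumulates only additively.

**Lemma 2 (Target error).** *Let $n,m$ be as in (1), and suppose the event of Lemma 1 holds. For every target satisfying Assumption 2 and every $h$, there is a function $e_h$ with values in $[0,2\bar\alpha]$ such that:*

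- **(L1)** *Every $f:\mathcal S\to[-1,1]$ has a vector $w$ with $\|w\|_2\le2\bar\alpha\sqrt d$ and $|P_{\mathrm{targ};h}f-\widehat\phi_h^\top w|\le e_h$ pointwise.*
- **(L2)** *The truncation $\bar e_h=\min\{e_h,1\}$ satisfies $\mathbb E_\pi[\bar e_h(x_h)^2]\le\varepsilon^2$ for all $\pi$.*

Third, (L2) implies that few episodes meet a noticeable error. We treat those episodes as corruptions.

**Theorem 2 (Deployment).** *Suppose fixed features with $\|\widehat\phi_h\|_2\le1$ satisfy (L1) and (L2), with $0\le e_h\le2\bar\alpha$ and $\varepsilon^2=d/(HT)$. With probability at least $1-\delta/2$, Algorithm 2 has regret $\widetilde O(d\sqrt{H^3T}+\bar\alpha d^2H^2+d^8H^5)$.*

## 4 Failure of Transfer under Weaker Conditions

The following bounds apply to all algorithms, including those that keep learning features in the target.

**Theorem 3 (Necessary conditions).** *Fix $T$. In each case below there is a family of instances satisfying Assumption 1, with $K=1$, $A=d=\bar\alpha=2$ and $\log|\Phi|=O(T)$, such that every algorithm has expected regret at least $T/4$ on some member.*

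- **(a) No resets.** *The point-wise span holds, $|\Upsilon|=1$ and $H\ge3$ is arbitrary. Pre-training consists of at most $2^{H-2}T$ ordinary episodes.*
- **(b) No domination.** *Only part 2 of Assumption 2 is imposed. Local queries are unlimited.*
- **(c) No span.** *Only part 1 of Assumption 2 is imposed. Queries are unlimited.*
- **(d) No bound on $|\Upsilon|$.** *The point-wise span holds. The query budget is any finite number fixed before $\Upsilon$ is chosen.*

With one source, the cross-sampling of Agarwal et al. (2023) consists of ordinary episodes. On family (a) with $T=H^8$, their algorithm therefore needs $2^{\Omega(H)}$ samples to avoid linear regret. Theorem 1 gives regret $\widetilde O(H^{5.5})$ from $\mathrm{poly}(H)$ samples.

### 4.1 Optimality of the Source Budget

**Theorem 4 (Source budget).** *Let $K$ be even, let $\alpha\ge1$ and $A\ge2$ be integers, and let $\rho>0$. Let $T\ge2^8\rho^2$ and $M\ge2^{12}\rho^2$ be integers. There is a family satisfying Assumption 1 and the point-wise span, with*
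$$d=2,\quad H=3,\quad \alpha_{\max}=\alpha,\quad \bar\alpha=K\alpha,\quad |\Upsilon|=1,\quad \log|\Phi|=M\log(\bar\alpha A),$$
*such that any algorithm making $N\le2^{-18}A\bar\alpha^3TM/\rho^2$ generative queries has expected regret at least $\rho\sqrt T$ on some member.*

On this family, for $T\ge\bar\alpha^2$, Theorem 1 attains regret $\widetilde O(\sqrt T)$ with $\widetilde O(A\bar\alpha^3T\log|\Phi|)$ queries. Taking $\rho$ polylogarithmic shows that this budget is tight up to logarithms.

## 5 Conclusion

Resets to observed states make reachability unnecessary for representational transfer, and the transferred features support minimax regret for large $T$. We have not determined the optimal dependence of the source budget on $d$ and $H$, and we have not optimized the additive term $d^8H^5$. As in earlier work with nonlinear features, pre-training is efficient only relative to a likelihood oracle.

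# Appendices

## A The Deployment Algorithm

Let $c_0$ be a sufficiently large absolute constant, and set
$$\iota=\log(c_0\bar\alpha dHT/\delta),\qquad D=d^3H\iota^2,\qquad\lambda=(\bar\alpha H)^{-2},$$
$$\beta=\sqrt d\,\iota,\qquad\bar\beta=\sqrt{HD}\,\iota,\qquad\gamma=4\sqrt d\,H(HD^2+\bar\alpha)\iota .$$
Write $\mathrm{clip}(z;l,u)=\min\{\max\{z,l\},u\}$. Let $x_{t,h}=(s_{t,h},a_{t,h})$ be the pair visited at step $h$ of episode $t$, and let $\phi_{t,h}=\widehat\phi_h(x_{t,h})$. Throughout, $V^\pm_{t,h}(s)=\max_aQ^\pm_{t,h}(s,a)$, $V^\pm_{t,H}=0$ and $\Gamma_{t,h}=V^+_{t,h}-V^-_{t,h}$.

**Algorithm 2 (Nested value iteration).** Start from $Q^+_{0,h}=H-h$ and $Q^-_{0,h}=0$. For $t=1,\dots,T$:

1. Define
$$\Lambda_{t,h}=\lambda I+\sum_{i<t}\frac{\phi_{i,h}\phi_{i,h}^\top}{\sigma_{i,h}^2},\quad b_{t,h}(x)=\|\widehat\phi_h(x)\|_{\Lambda_{t,h}^{-1}},\quad \widehat P_{t,h}f(x)=\widehat\phi_h(x)^\top\Lambda_{t,h}^{-1}\sum_{i<t}\frac{\phi_{i,h}f(s_{i,h+1})}{\sigma_{i,h}^2}.$$
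2. *Update* if $t=1$ or if some $\det\Lambda_{t,h}$ has more than doubled since the last update. That is, for $h=H-1,\dots,0$ set
$$Q^+_{t,h}=\mathrm{clip}\big(r_h+\widehat P_{t,h}V^+_{t,h+1}+\beta b_{t,h};\ Q^-_{t-1,h},\ Q^+_{t-1,h}\big),$$
$$Q^-_{t,h}=\mathrm{clip}\big(r_h+\widehat P_{t,h}V^-_{t,h+1}-\bar\beta b_{t,h};\ Q^-_{t-1,h},\ Q^+_{t,h}\big).$$
Otherwise keep $Q^\pm_{t,h}=Q^\pm_{t-1,h}$.
3. Play the policy $\pi_t$ that is greedy for $Q^+_t$.
4. For each $h$, writing $[f]=\mathrm{clip}(\widehat P_{t,h}f(x_{t,h});0,H)$, set
$$\widehat v_{t,h}=H\big[(V^+_{t,h+1})^2/H\big]-\big[V^+_{t,h+1}\big]^2+DH\big[\Gamma_{t,h+1}^2/H\big],$$
$$\sigma_{t,h}^2=H+\max\{\widehat v_{t,h},0\}+\gamma\, b_{t,h}(x_{t,h}).$$

The clipping ensures, whatever the data, that
$$0\le Q^-_{t-1,h}\le Q^-_{t,h}\le Q^+_{t,h}\le Q^+_{t-1,h}\le H-h.\tag{2}$$
The same chain holds for $V^\pm$.

## B Proofs of the Lower Bounds

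At any step left unspecified below, the feature is constant and all tasks move to a fixed terminal state.

**Proof of Theorem 3.** Each family has $M=4T$ *hidden states* at one step, and a uniformly random $\theta\in\{0,1\}^M$. At hidden state $i$, action $\theta_i$ has feature $(1,0)$ and the other action has feature $(0,1)$. In the target, the first leads to total reward $1$ and the second to reward $0$. The optimal policy reaches a uniformly random hidden state, and $V^{\pi}\le M^{-1}\sum_i\pi(\theta_i|i)$ for every $\pi$.

In each case we define a set of *exposed* indices, determined by the history, such that every other $\theta_i$ is uniform given the history. If its expected size stays at most $M/2$, every episode has expected regret at least $1/4$. Deployment exposes the at most $M/4$ indices that it visits. It remains to bound all other exposure by $M/4$ in expectation.

(a) Each step has one *live* state, except step $H-2$, whose live states are the hidden ones. There are also two non-live states, *exit* and *sink*. The initial state is live. Live states that are not hidden have feature $(1,0)$, and non-live states have feature $(0,1)$. The live state at step $H-1$ has reward $1$.

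In both tasks, feature $(0,1)$ leads to the sink. In the target, feature $(1,0)$ leads to a uniform live state. In the source it does so with probability $1/2$, and otherwise leads to the exit. The point-wise span holds with coefficients $2$, $0$ and $1$ on live states, exit and sink.

An index is exposed when its state is visited. A source episode visits a hidden state with probability $2^{-(H-2)}$, so pre-training exposes at most $T=M/4$ indices in expectation.

(b) Let $H=3$. From the single initial state, the target moves to a uniform hidden state, and the source moves to a dummy state with feature $(0,1)$. The tasks agree afterwards. The span condition holds at step $0$ with a constant $g_1$, and later with $g_1=f$. The source never produces a hidden state, so local queries expose nothing.

(c) Let $H=2$, with $d_0$ uniform on the hidden states. The source moves to the rewarding or the non-rewarding state with probability $1/2$ each, whatever the feature. Domination holds with $c_1=2$, and queries expose nothing.

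(d) Let $H=2$, with $d_0$ uniform on the hidden states. Given the budget $N$, put $n_0=4(N+T)^2$ and draw $\xi\in\{0,1\}^{n_0}$ uniformly. The class $\Upsilon$ is indexed by $\xi$. Next states are triples $(j,u,b)\in[n_0]\times\{0,1\}^2$ with reward $b$.

Let $o=\mathbf 1\{a=\theta_i\}$. Both tasks draw $j$ uniformly and set $u=\xi_j\oplus o$. The source draws $b$ uniformly, while the target sets $b=o$. The point-wise span holds with coefficient $2\cdot\mathbf 1\{b=u\oplus\xi_j\}$.

Until some $j$ repeats, the bits $u$ are uniform and independent of everything else observed and of $\theta$. Declare all indices exposed after a repeat. Over both phases, a repeat has probability at most $(N+T)^2/n_0=1/4$. ∎

**Proof of Theorem 4.** Put $\Delta=4\rho/\sqrt T\le1/4$ and $\eta=2\Delta/\bar\alpha\le\Delta$. The states at step $1$ are the triples $(i,k,g)\in[M]\times[K]\times[\alpha]$. Independently for each $i$, draw $\theta_i=(k_i,g_i,a_i)$ uniformly from its $\bar\alpha A$ possible values. Let $s_i=(i,k_i,g_i)$, and call the pair $(s_i,a_i)$ *special*. Special pairs have feature $(1,0)$, and the other pairs at step $1$ have feature $(0,1)$.

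At step $0$, source $k$ moves uniformly to the states $(\cdot,k,\cdot)$, and the target moves uniformly to $\{s_1,\dots,s_M\}$. The span coefficients lie in $\{0,\alpha\}$.

At step $1$, the next state has reward $1$ or $0$, each with probability $1/2$, except at special pairs. There the probability of reward is $1/2+(-1)^k\eta$ in source $k$ and $1/2+\Delta$ in the target. The coefficients $1/K+(-1)^k\alpha/2$ realize the span and have absolute value at most $\alpha$.

The regret of episode $t$ is $\frac\Delta M\sum_i(1-\pi_t(a_i|s_i))$. Fix $i$, and modify the algorithm so that it ends pre-training before exceeding $16N/M$ queries at states $(i,\cdot,\cdot)$. On any run of the original algorithm, this modification matters for at most $M/16$ values of $i$.

Let $\mathbb P$ be the joint law of $\theta$ and the modified run. Let $\mathbb P_0$ be the same law when $(s_i,a_i)$ is given feature $(0,1)$. Under $\mathbb P_0$, pre-training is independent of $\theta_i$, and deployment visits $s_i$ an expected $T/M$ times. Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm z))\le4z^2$ for $0\le z\le1/4$, the chain rule gives
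$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le4\eta^2\frac{16N}{M\bar\alpha A}+4\Delta^2\frac TM\le\frac1{64}+\frac1{64}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. Under $\mathbb P_0$, the action $a_i$ is independent of $s_i$ and the whole run, so $\pi_t(a_i|s_i)$ has mean $1/A$.

For the original algorithm, the average over $i$ of $\mathbb E\,\pi_t(a_i|s_i)$ is therefore at most $\frac12+\frac18+\frac1{16}<\frac34$. The expected regret is at least $\Delta T/4=\rho\sqrt T$. ∎

## C Core Sets with Unknown Features

We use two facts about nonnegative measures. On the set $\{p>4q\}$ we have $\sqrt p-\sqrt q\ge\max\{\sqrt p/2,\sqrt q\}$, so
$$p(\{p>4q\})\le4\,\mathrm{Hel}^2(p,q),\qquad q(\{p>4q\})\le\mathrm{Hel}^2(p,q).\tag{3}$$
Also, by Cauchy–Schwarz,
$$\mathrm{Hel}^2\Big(\sum_zp_z,\sum_zq_z\Big)\le\sum_z\mathrm{Hel}^2(p_z,q_z).\tag{4}$$

**Proof of Lemma 1.** Fix $h$ and condition on the earlier steps, which determine $\nu=\nu_h$. Drop the index $h$, and write $R(y|x)=\phi^\star(x)^\top\mu(y)$ with $\mu(k,s')=\mu_k^\star(s')/K$. Let $\mathbb P$ be the law of $(x,y)$ with $x\sim\nu$ and $y\sim R(\cdot|x)$.

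*Step 1: all fits are accurate.* This is the usual likelihood argument (see Agarwal et al., 2020). List the pairs $(x_i,y_i)$ in the order in which they enter $\mathcal D$. For a model with pooled kernel $R'$, let $\ell_i(R')$ be the expectation of $\mathrm{Hel}^2(R(\cdot|x_i),R'(\cdot|x_i))$ given everything before the $i$-th pair is drawn.

The ratio $\sqrt{R'(y_i|x_i)/R(y_i|x_i)}$ has conditional mean $1-\ell_i(R')/2$. Hence
$$\prod_{i\le j}e^{\ell_i(R')/2}\sqrt{R'(y_i|x_i)/R(y_i|x_i)}$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/(8H)$ it stays below $e^L$ for all models and all $j$. A maximizer has likelihood at least that of $R$, so $\sum_i\ell_i(\widehat R)\le2L$. Thus, in every round,
$$\mathbb E_{x\sim\nu}\mathrm{Hel}^2\big(R(\cdot|x),\widehat R(\cdot|x)\big)+\sum_{z\in Z}\mathrm{Hel}^2\big(R(\cdot|z),\widehat R(\cdot|z)\big)\le\zeta.\tag{5}$$
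This proves the first claim.

*Step 2: the test is reliable.* Consider a round in which (5) holds. Put $G=\sum_{z\in Z}R(\cdot|z)$ and $\widehat G=\sum_{z\in Z}\widehat R(\cdot|z)$. Define the events
$$\mathsf U=\{R(y|x)>512G(y)\},\quad\mathsf F=\{\widehat R(y|x)>32\widehat G(y)\},\quad\mathsf W=\{R(y|x)>2G(y)\}.$$
Let $\zeta_1$ and $\zeta_2$ be the two terms on the left of (5). By (4), $\mathrm{Hel}^2(G,\widehat G)\le\zeta_2$.

On $\mathsf U\setminus\mathsf F$, either $R>4\widehat R$, or $512G<R\le4\widehat R\le128\widehat G$. In the second case $y\in\{\widehat G>4G\}$ and $R(y|x)\le128\widehat G(y)$. By (3),
$$\mathbb P(\mathsf U\setminus\mathsf F)\le4\zeta_1+128\cdot4\zeta_2\le512\zeta.\tag{6}$$

On $\mathsf F\setminus\mathsf W$, either $\widehat R>4R$, or $32\widehat G<\widehat R\le4R\le8G$. In the second case $y\in\{G>4\widehat G\}$ and $R(y|x)\le2G(y)$. By (3),
$$\mathbb P(\mathsf F\setminus\mathsf W)\le\zeta_1+2\cdot4\zeta_2\le8\zeta.\tag{7}$$

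*Step 3: flags indicate new directions.* Put $\lambda_0=1/(4d^3n^2)$ and $\Sigma=\lambda_0I+\sum_{z\in Z}\phi^\star(z)\phi^\star(z)^\top$. Call $x$ *new* if $\|\phi^\star(x)\|_{\Sigma^{-1}}>1$. If $x$ is not new, then
$$R(y|x)\le\|\mu(y)\|_\Sigma=\Big(\lambda_0\|\mu(y)\|_2^2+\sum_{z\in Z}R(y|z)^2\Big)^{1/2}\le\sqrt{\lambda_0}\|\mu(y)\|_2+G(y).$$
If moreover $(x,y)\in\mathsf W$, this gives $R(y|x)\le2\sqrt{\lambda_0}\|\mu(y)\|_2$.

By Assumption 1, the positive and negative parts of each coordinate of $\mu_k^\star$ each have mass at most $\sqrt d$. Hence $\sum_y\|\mu(y)\|_2\le2d^{3/2}$, and $\mathbb P(\mathsf W,\ x\text{ not new})\le2/n\le\zeta$. Together with (7),
$$\mathbb P(\mathsf F,\ x\text{ not new})\le9\zeta.\tag{8}$$

*Step 4: counting rounds.* Call a round *active* if, just before its test, (5) holds and $\mathbb P(\mathsf U)>600\zeta$. In an active round, (6) gives $\mathbb P(\mathsf F)>88\zeta$. Some pair is then flagged with probability at least $1-e^{-88n\zeta}\ge0.99$. The first flagged pair has law $\mathbb P(\cdot\,|\,\mathsf F)$, so by (8) a new point is appended with probability at least $0.99(1-9/88)>1/2$.

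Let $X_j$ indicate that round $j$ is inactive or appends a new point. Its conditional mean is at least $1/2$. By the Azuma–Hoeffding inequality, $\sum_jX_j\ge m/4$ except with probability $e^{-m/8}\le\delta/(8H)$.

Each new point at least doubles $\det\Sigma$, which never decreases and lies between $\lambda_0^d$ and $(\lambda_0+m)^d$. So at most $d\log_2(1+m/\lambda_0)<m/4$ new points are appended, and some round must be inactive.

On the event of Step 1, that round has $\mathbb P(\mathsf U)\le600\zeta$. The event $\mathsf U$ shrinks as $Z$ grows, so the bound also holds for the final list. A union bound over $h$ completes the proof. ∎

## D From Core Sets to the Target

**Proof of Lemma 2.** Let $\widehat P_{k;h}=\widehat\phi_h^\top\widehat\mu_{k;h}$. With the weights $c_k$ of step $h$, define
$$e_h(x)=\sum_kc_k\|P_{k;h}(\cdot|x)-\widehat P_{k;h}(\cdot|x)\|_1\le2\bar\alpha .$$
Given $f$, take $g_k$ from the span condition and set $w=\sum_k\sum_sg_k(s)\widehat\mu_{k;h}(s)$. Splitting each $g_k$ into its positive and negative parts gives $\|w\|_2\le2\bar\alpha\sqrt d$. Moreover $P_{\mathrm{targ};h}f-\widehat\phi_h^\top w=\sum_k(P_{k;h}-\widehat P_{k;h})g_k$, which proves (L1).

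Next, use $\|p-q\|_1\le2\,\mathrm{Hel}(p,q)$, Cauchy–Schwarz and $\sum_kc_k^2\le\alpha_{\max}\bar\alpha$ to get
$$e_h(x)^2\le4\kappa\bar\alpha\,\mathrm{Hel}^2\big(R_h(\cdot|x),\widehat R_h(\cdot|x)\big).\tag{9}$$

Fix $\pi$. Let $C=512\kappa mA$ and $G_h=\sum_{z\in Z_h}R_h(\cdot|z)$. Define $q_0=d_0^\pi$ and
$$q_{h+1}(s',a')=\pi_{h+1}(a'|s')\sum_xq_h(x)\min\Big\{P_{\mathrm{targ};h}(s'|x),\ 512\kappa\sum_kG_h(k,s')\Big\}.$$
By induction $q_h\le d_h^\pi$, so $q_h$ has mass at most one. We have $q_0\le A\nu_0$ and $\sum_kG_h(k,s')=mA\,\nu_{h+1}(s',a')$. It follows that
$$q_h\le C\nu_h\quad\text{for every }h.\tag{10}$$

Domination gives $P_{\mathrm{targ};h}(s'|x)\le\kappa\sum_kR_h((k,s')|x)$. The mass lost in passing from $q_h$ to $q_{h+1}$ is therefore at most
$$\kappa\sum_xq_h(x)\sum_y\big(R_h(y|x)-512G_h(y)\big)_+\le600\,C\kappa\zeta,$$
by (10) and Lemma 1. Thus $d_h^\pi-q_h$ is a nonnegative measure of mass at most $600HC\kappa\zeta$. Combining this with (9), (10) and Lemma 1,
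$$\mathbb E_\pi[\bar e_h(x_h)^2]\le4C\kappa\bar\alpha\zeta+600HC\kappa\zeta\le\frac{614400\,Am\kappa^2(\bar\alpha+H)L}{n}\le\varepsilon^2 .\qquad∎$$

## E Regret under Average-Case Misspecification

In this appendix $P_h=P_{\mathrm{targ};h}$, and $\mathbb E_t$ is the expectation given all episodes before $t$. Constants hidden by $\lesssim$ and $O(\cdot)$ do not depend on $c_0$. We use $O(H)$ high-probability events, each with failure probability a small multiple of $\delta/H$, and work on their intersection.

### E.1 Auxiliary Lemmas

Let $\|u_i\|_2\le1$ and $\Lambda_t=\lambda I+\sum_{i<t}u_iu_i^\top$. We use the following standard facts.

- **(F1)** (Freedman, 1975.) A martingale started at zero, with increments at most $\rho$ and total conditional variance at most $v$, stays below $\sqrt{2v\ell}+\rho\ell$ with probability at least $1-e^{-\ell}$.
- **(F2)** (Multiplicative Chernoff bound.) For adapted $X_t\in[0,\rho]$, with probability at least $1-2e^{-\ell}$, each of $\sum_tX_t$ and $\sum_t\mathbb E_tX_t$ is at most twice the other plus $2\rho\ell$.
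- **(F3)** For any reals $z_i$, we have $\|\sum_{i<t}u_iz_i\|_{\Lambda_t^{-1}}^2\le\sum_{i<t}z_i^2$.
- **(F4)** (Abbasi-Yadkori et al., 2011.) We have $\sum_{t\le T}\min\{1,\|u_t\|^2_{\Lambda_t^{-1}}\}\le2d\log(1+T/\lambda)$. For $t'\le t$ and any $u$, we have $\|u\|^2_{\Lambda_{t'}^{-1}}\le\|u\|^2_{\Lambda_t^{-1}}\det\Lambda_t/\det\Lambda_{t'}$.

The next lemma is a variant of the Bernstein inequality of Zhou and Gu (2022).

**Lemma 3.** *Let $u_i$ be predictable. Let $\eta_i$ be martingale differences with conditional variance at most $v$ and $|\eta_i|\,\|u_i\|_{\Lambda_i^{-1}}\le\rho$. Put $\ell=d\log(1+4\sqrt{1+T/\lambda})+\log(1/\delta')$. With probability at least $1-\delta'$, for all $t\le T$, the sum $S_t=\sum_{i<t}u_i\eta_i$ satisfies*
$$\|S_t\|_{\Lambda_t^{-1}}\le6\sqrt{v\ell}+4\rho\ell .$$

*Proof.* Cover the ball of radius $\lambda^{-1/2}$ at scale $1/(2\sqrt{\lambda+T})$ with at most $(1+4\sqrt{1+T/\lambda})^d$ points. For each point $\theta$, the process
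$$\sum_{i<t}\langle\theta,u_i\rangle\eta_i\mathbf 1\{\|\theta\|_{\Lambda_{i+1}}\le2\}$$
is a martingale, since the indicator is predictable. Its increments are at most $2\rho$, and its total conditional variance is at most $4v$. By (F1), all these martingales stay below $\sqrt{8v\ell}+2\rho\ell$ with probability at least $1-\delta'$.

Given $t$, choose $\theta^\star$ with $\|\theta^\star\|_{\Lambda_t}=1$ and $\langle\theta^\star,S_t\rangle=\|S_t\|_{\Lambda_t^{-1}}$. The nearest net point $\theta$ has $\|\theta-\theta^\star\|_{\Lambda_t}\le1/2$. All its indicators with $i<t$ equal one, and $\langle\theta,S_t\rangle\ge\frac12\|S_t\|_{\Lambda_t^{-1}}$. ∎

### E.2 Regression Error

Fix $h$ and suppress it. Write $x_i=x_{i,h}$, $s_i'=s_{i,h+1}$ and $e_i=e_h(x_i)$. Let $V_i^\pm$ and $\Gamma_i$ denote the functions at step $h+1$. Put $u_i=\phi_i/\sigma_i$, which is determined before $s_i'$ is drawn. The weights satisfy
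$$\sigma_i^2\ge H,\qquad\sigma_i^{-2}\|\phi_i\|_{\Lambda_t^{-1}}\le1/\gamma\quad\text{for }t\ge i.\tag{11}$$

Let $\tau=1/(4DH)$, and call $i$ *regular* if $e_i\le\tau$. By (L2), (F2) and $T\varepsilon^2=d/H$,
$$\sum_i\min\{e_i,\tau\}^2\lesssim\frac dH+\tau^2\iota\lesssim\frac dH,\qquad\sum_i\bar e_i^2\lesssim\frac dH+\iota.\tag{12}$$
So there are $O(dHD^2)$ irregular indices. Since $1+e_i\le2+2\bar\alpha\bar e_i^2$,
$$\sum_{i\text{ irregular}}(1+e_i)\lesssim d\iota(HD^2+\bar\alpha)\lesssim\sqrt d\,\gamma/H.\tag{13}$$

For $f:\mathcal S\to[0,H]$, define the noise term
$$\Xi_t(f)=\Big\|\sum_{i<t,\ i\text{ regular}}\sigma_i^{-2}\phi_i\big(f(s_i')-Pf(x_i)\big)\Big\|_{\Lambda_t^{-1}} .$$
By (L1), there is $w$ with $\|w\|_2\le2\bar\alpha H\sqrt d$ and $|Pf-\widehat\phi^\top w|\le He$. The regression vector $\widehat w$ defining $\widehat P_tf$ satisfies
$$\Lambda_t(\widehat w-w)=-\lambda w+\sum_{i<t}\sigma_i^{-2}\phi_i\big(f(s_i')-\phi_i^\top w\big).$$
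We bound the right side in the $\Lambda_t^{-1}$ norm, in four pieces.

- The term $\lambda w$ contributes at most $\sqrt\lambda\|w\|_2\le2\sqrt d$.
- Irregular indices contribute at most $\sum H(1+e_i)/\gamma\lesssim\sqrt d$, by (11) and (13).
- The biases $Pf(x_i)-\phi_i^\top w$ at regular indices contribute at most $(H\sum e_i^2)^{1/2}\lesssim\sqrt d$, by (F3), (11) and (12).
- What remains is $\Xi_t(f)$.

Hence, pointwise and simultaneously for all such $f$ and all $t$,
$$|\widehat P_tf-Pf|\le\big(O(\sqrt d)+\Xi_t(f)\big)b_t+He.\tag{14}$$

**Lemma 4.** *With high probability, for all $t$ and $h$:*

1. *$|\widehat P_tf-Pf|\le\bar\beta b_t+He$ for each $f\in\{V_t^+,\,V_t^-,\,(V_t^+)^2/H,\,\Gamma_t^2/H\}$.*
2. *Let $v_t=\mathrm{Var}_{s'\sim P(\cdot|x_t)}V_t^+(s')+D\cdot P(\Gamma_t^2)(x_t)$. Then $v_t\le\sigma_t^2$ for regular $t$. For all $t$,*
$$\sigma_t^2\le2H+v_t+2\gamma b_t(x_t)+4D^2H^3\bar e_t^2 .$$
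3. *$|\widehat P_tV_t^+-PV_t^+|\le\beta b_t+He$.*

*Proof.* **Part 1.** There are at most $J=1+dH\log_2(1+T/\lambda)\lesssim dH\iota$ updates. At step $h+1$, each update is described by two vectors of norm at most $TH/\lambda$ and one matrix $0\preceq\Lambda^{-1}\preceq I/\lambda$. Let $\mathcal F$ be the deterministic class of functions of the four listed types obtained from at most $J$ updates with arbitrary such parameters.

Clipping and maxima are 1-Lipschitz in the supremum norm of their arguments. Also $|\|\phi\|_{\Sigma}-\|\phi\|_{\Sigma'}|\le\|\Sigma-\Sigma'\|^{1/2}$ for $\|\phi\|_2\le1$ and $\Sigma,\Sigma'\succeq0$. Discretizing the $O(Jd^2)$ parameters therefore gives a $1/T$-net of $\mathcal F$ in the supremum norm, of log-size $O(Jd^2\iota)=O(D)$.

For each $f$ in the net, apply Lemma 3 to $\eta_i=\mathbf 1\{i\text{ regular}\}(f(s_i')-Pf(x_i))/\sigma_i$. By (11) we may take $v=H$ and $\rho=H/\gamma$, and a union bound gives $\ell=O(D)$. By (F3), passing from the net to $\mathcal F$ adds at most $2$. Since $\gamma\ge HD$, we get $\Xi_t(f)\lesssim\sqrt{HD}$ on $\mathcal F$. For $c_0$ large, (14) gives the claim.

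**Part 2.** By part 1, each clipped estimate $[f]$ in $\widehat v_t$ is within $\bar\beta b_t(x_t)+H\bar e_t$ of $Pf(x_t)$. Since $\gamma\ge4DH\bar\beta$,
$$|\widehat v_t-v_t|\le(3H+DH)\big(\bar\beta b_t(x_t)+H\bar e_t\big)\le\gamma b_t(x_t)+4DH^2\bar e_t .$$
The last term is at most $H$ for regular $t$, and is always at most $H+4D^2H^3\bar e_t^2$. Both claims follow from the definition of $\sigma_t^2$.

**Part 3.** Let $I_i=\mathbf 1\{i\text{ regular},\ v_i\le\sigma_i^2\}$. This indicator is determined before $s_i'$ is drawn. On the event of part 1, it equals $\mathbf 1\{i\text{ regular}\}$. In the $i$-th summand of $\Xi_t(V_t^+)$, write
$$V_t^+=V_i^+-(V_i^+-V_t^+).$$

The function $V_i^+$ is predictable, so no union bound over functions is needed for it. Lemma 3 applies to $\eta_i=I_i(V_i^+(s_i')-PV_i^+(x_i))/\sigma_i$ with $v=1$, $\rho=H/\gamma$ and $\ell=O(d\iota)$. This piece contributes $O(\sqrt{d\iota})$.

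For $f$ in the net, define the predictable function $f_i=\mathrm{clip}(V_i^+-f;0,\Gamma_i)$. Then $\eta_i=I_i(f_i(s_i')-Pf_i(x_i))/\sigma_i$ has conditional variance at most $I_iP(\Gamma_i^2)(x_i)/\sigma_i^2\le1/D$. Lemma 3 with $\ell=O(D)$ bounds the corresponding sum by $O(1+HD/\gamma)=O(1)$, uniformly over the net.

By (2), $0\le V_i^+-V_t^+\le\Gamma_i$ for all $i<t$. So if $f$ is the net point nearest to $V_t^+$, each $f_i$ is within $1/T$ of $V_i^+-V_t^+$. By (F3), the difference costs at most $2$.

Altogether $\Xi_t(V_t^+)\lesssim\sqrt{d\iota}$, and (14) gives the claim for $c_0$ large. ∎

### E.3 Bellman Residuals

Let $\omega^\pm_{t,h}=Q^\pm_{t,h}-r_h-P_hV^\pm_{t,h+1}$. By (2), $|\omega^\pm_{t,h}|\le H$.

**Lemma 5.** *On the event of Lemma 4, pointwise for all $t\ge1$ and all $h$,*
$$-H\bar e_h\le\omega^+_{t,h}\le\min\{H,3\beta b_{t,h}\}+H\bar e_h,\qquad-\min\{H,3\bar\beta b_{t,h}\}-H\bar e_h\le\omega^-_{t,h}\le H\bar e_h .$$

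*Proof.* Since $|\omega^\pm|\le H$, it suffices to prove the bounds with $e_h$ in place of $\bar e_h$ and without the minima. Keep the notation of E.2. The inequalities $\omega^+\ge-He$ and $\omega^-\le He$ hold at $t=0$. Suppose they hold at $t-1$ and that $t$ is an update. By (2),
$$Q^+_{t-1}\ge r+PV_t^+-He,\qquad Q^-_{t-1}\le r+PV_t^-+He\le r+PV_t^++He .$$
Let $z^\pm$ be the values before clipping. Lemma 4 gives
$$-He\le z^+-r-PV_t^+\le2\beta b_t+He,\qquad-2\bar\beta b_t-He\le z^--r-PV_t^-\le He .$$
Clipping gives
$$\min\{z^+,Q_{t-1}^+\}\le Q_t^+\le\max\{z^+,Q^-_{t-1}\},\qquad\min\{z^-,Q_t^+\}\le Q_t^-\le\max\{z^-,Q_{t-1}^-\}.$$
These displays yield both bounds on $\omega^+_t$. Using $Q_t^+\ge r+PV_t^+-He\ge r+PV_t^--He$, they also yield both bounds on $\omega^-_t$. The constant here is $2$ in place of $3$.

Between updates the residuals do not change. By (F4), the function $b$ at the last update is at most $\sqrt2\,b_t$, and $2\sqrt2\le3$. ∎

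### E.4 Proof of Theorem 2

Let $B=\sum_{t,h}b_{t,h}(x_{t,h})$ and $Y_t(z)=\sum_h\min\{H,z\,b_{t,h}(x_{t,h})\}\in[0,H^2]$. By (F2),
$$\sum_t\mathbb E_tY_t(z)\lesssim zB+H^2\iota\qquad\text{for }z\in\{\beta,\bar\beta\}.\tag{15}$$
Note that $\mathbb E_\pi\bar e_h(x_h)\le\varepsilon$ for all $\pi$, and that $H^2\varepsilon T=\sqrt{dH^3T}$.

*Reduction to $B$.* Telescope along an optimal policy $\pi^\star$ and along $\pi_t$, and apply Lemma 5:
$$V^\star-\mathbb E_{d_0}V^+_{t,0}\le-\sum_h\mathbb E_{\pi^\star}\omega^+_{t,h}\le H^2\varepsilon,$$
$$\mathbb E_{d_0}V^+_{t,0}-V^{\pi_t}=\sum_h\mathbb E_{\pi_t}\omega^+_{t,h}\le3\,\mathbb E_tY_t(\beta)+H^2\varepsilon .$$
With (15), this gives
$$\mathrm{Regret}(T)\lesssim\beta B+H^2\iota+\sqrt{dH^3T}.\tag{16}$$

*Total variance.* Put $y_t=\mathbb E_tY_t(\bar\beta)+H^2\varepsilon$. Since $\beta\le\bar\beta$, Lemma 5 gives $\sum_h\mathbb E_{\pi_t}(|\omega^+_{t,h}|+|\omega^-_{t,h}|)\lesssim y_t$. Along a trajectory of the greedy policy,
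$$\Gamma_{t,h}(s_h)\le(Q^+_{t,h}-Q^-_{t,h})(x_h)=(P_h\Gamma_{t,h+1}+\omega^+_{t,h}-\omega^-_{t,h})(x_h).$$
So $\mathbb E_{\pi_t}\Gamma_{t,h}(s_h)\lesssim y_t$, and hence $\mathbb E_{\pi_t}\Gamma_{t,h}(s_h)^2\lesssim Hy_t$, for each $h$. Next, shifting the index and using $V^+_{t,H}=0$,
$$\begin{aligned}\sum_h\mathbb E_{\pi_t}\mathrm{Var}_{P_h(\cdot|x_h)}V^+_{t,h+1}&\le\sum_h\mathbb E_{\pi_t}\Big[V^+_{t,h}(s_h)^2-\big(P_hV^+_{t,h+1}(x_h)\big)^2\Big]\\&\le2H\sum_h\mathbb E_{\pi_t}\big[r_h+|\omega^+_{t,h}|\big]\lesssim H^2+Hy_t .\end{aligned}$$
Therefore $\mathbb E_t\sum_hv_{t,h}\lesssim H^2+DH^2y_t$. Since $\sum_hv_{t,h}\le2DH^3$, (F2) and (15) give
$$\sum_{t,h}v_{t,h}\lesssim H^2T+DH^2\big(\bar\beta B+H^2\iota+\sqrt{dH^3T}\big)\lesssim H^2T+\gamma B+dD^2H^5 .$$
The last step uses $DH^2\bar\beta\le\gamma$, $\iota\le D$ and $DH^2\sqrt{dH^3T}\le H^2T+dD^2H^5$. By Lemma 4(2) and (12),
$$\sum_{t,h}\sigma^2_{t,h}\lesssim H^2T+\gamma B+dD^2H^5\iota.\tag{17}$$

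*Bounding $B$.* We have $b_{t,h}\le\lambda^{-1/2}=\bar\alpha H\le\gamma$. Hence $b_{t,h}(x_{t,h})^2/\sigma_{t,h}^2\le b_{t,h}(x_{t,h})/\gamma\le1$, and by (F4) these ratios sum to $O(dH\iota)$. Cauchy–Schwarz and (17) now give
$$B^2\lesssim dH\iota\,(H^2T+\gamma B+dD^2H^5\iota),$$
and so
$$B\lesssim\sqrt{dH^3T\iota}+dH\gamma\iota+dDH^3\iota .$$
Substituting into (16),
$$\mathrm{Regret}(T)=\widetilde O\big(d\sqrt{H^3T}+d^2H^2(HD^2+\bar\alpha)\big)=\widetilde O\big(d\sqrt{H^3T}+\bar\alpha d^2H^2+d^8H^5\big).\qquad∎$$

## F Proof of the Main Theorem

**Proof of Theorem 1.** In (1), the right side of the last inequality grows only logarithmically in $m$. Hence
$$m=O\big(d\log(2AdHKT\bar\alpha L)+\log(1/\delta)\big)=\widetilde O(d).$$
With $\varepsilon^2=d/(HT)$, this gives $n=\widetilde O(A\kappa^2(\bar\alpha+H)HTL)$. The number of queries is at most
$$5Hmn=\widetilde O\big(AdH^2\kappa^2(\bar\alpha+H)TL\big),\qquad\kappa=K\alpha_{\max}.$$
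By Lemmas 1 and 2, (L1) and (L2) hold with probability at least $1-\delta/4$. Conditionally on pre-training, the features and the functions $e_h$ are fixed. Theorem 2 then gives the regret bound, with a further failure probability of at most $\delta/2$. ∎

**Remark (Small $T$).** Agarwal et al. (2023) prove the following in their appendix on average-case misspecification. Suppose that for each $h$ some $\widetilde\mu_h$ satisfies:

- $\sup_\pi\mathbb E_\pi\|\widehat\phi_h(x_h)^\top\widetilde\mu_h-P_{\mathrm{targ};h}(\cdot|x_h)\|_1\le\varepsilon'$;
- $\sup_x\|\widehat\phi_h(x)^\top\widetilde\mu_h\|_1\le M_\mu$;
- $\|\sum_sf(s)\widetilde\mu_h(s)\|_2\le M_\mu\sqrt d\,\|f\|_\infty$ for all bounded $f$.

Then LSVI-UCB has regret $\widetilde O(dH^2T\varepsilon'+M_\mu d^{3/2}H^2\sqrt T)$ with high probability.

Under the point-wise span, take $\widetilde\mu_h=\sum_k\alpha_{k;h}\widehat\mu_{k;h}$, for which $M_\mu=2\bar\alpha$ is valid. Its error at $x$ is at most $e_h(x)\le2\bar\alpha\bar e_h(x)$, so Lemma 2 allows $\varepsilon'=2\bar\alpha\sqrt{d/(HT)}$. Running LSVI-UCB on the features from Algorithm 1 therefore gives regret $\widetilde O(\bar\alpha d^{3/2}H^2\sqrt T)$ for every $T$.
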